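# A Fifth Conserved Quantity of Minimum-Energy Low-Thrust Trajectories Near Elliptic Orbits, and a Lower Bound on the Drift of Its Analytic Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines how far the four known conserved quantities of minimum-energy trajectories in an inverse-square field can be extended at low thrust near elliptic orbits. Time-independent quantities are compared through their leading parts, the terms of degree at most one in the control and its rate. A fifth, exactly conserved, smooth quantity is constructed for small control and control rate, over any compact region of orbits whose eccentricity is less than the cosine of the inclination. No smooth conserved quantity has a sixth linearly independent leading part, apart from constants. The fifth quantity cannot be analytic at zero thrust, and the order of the obstruction is found. At thrust level $\varepsilon$, consider functions with the fifth leading part that are holomorphic and bounded by one on a complex neighborhood of fixed relative size. Some such function drifts at a rate of at most $\exp(-c/\varepsilon)$, and every such function drifts somewhere at a rate of at least $\exp(-C/\varepsilon)$.

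## 1 Introduction

Constants of the motion have been sought since the early years of optimal spaceflight theory. In 1964, Pines [1] gave a vector integral for optimal thrusting in a central field, in addition to the Hamiltonian. Further integrals [1, 2] involve additional variables such as the elapsed time, the mass, or the accumulated cost. More recently, Orieux, Caillau, Combot and Féjoz [3] proved that the minimum-time problem is not meromorphically Liouville integrable.

For the minimum-energy cost $\frac12\int|\mathbf u|^2dt$, in canonical units, the necessary conditions are

$$\dot{\mathbf r}=\mathbf v,\qquad \dot{\mathbf v}=\mathbf g(\mathbf r)+\mathbf u,\qquad \ddot{\mathbf u}=D\mathbf g(\mathbf r)\,\mathbf u,\qquad \mathbf g=-\mathbf r/r^3. \tag{1}$$

A *trajectory* will mean a solution of Eq. (1). At low thrust these equations are usually averaged over one revolution. The averaged problem was solved by Edelbaum [4] and by Marec and Vinh [5], and its Riemannian geometry was studied by Bonnard and Caillau [6]. For general Hamiltonian systems with one fast angle, Kruskal [7] constructed a formal adiabatic invariant, and Neishtadt [8] showed that averaging can be made exponentially accurate. These general theorems give no lower bound on the error in a particular system.

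Negrete and Abdelkhalik [9] recently solved the Killing equations for the point symmetries of a Lagrangian for Eq. (1). They obtained

$$(\Phi_2,\Phi_3,\Phi_1)=\mathbf r\times\dot{\mathbf u}-\mathbf v\times\mathbf u,\qquad \Phi_4=\Psi_4-\tfrac12|\mathbf u|^2,\qquad \Psi_4=\mathbf v\cdot\dot{\mathbf u}+\frac{\mathbf r\cdot\mathbf u}{r^3}. \tag{2}$$

These are the costate-free forms of Pines' vector integral and of the Hamiltonian.

This paper drops the restriction to point symmetries. The *leading part* of a function $F(\mathbf r,\mathbf v,\mathbf u,\dot{\mathbf u})$ is its Taylor polynomial of degree one in $(\mathbf u,\dot{\mathbf u})$ at *zero thrust*, $\mathbf u=\dot{\mathbf u}=0$. Let $a,e,I$ be the osculating semimajor axis, eccentricity and inclination, and define

$$\Psi_5=a^{3/2}\,\Psi_4 .$$

Three results are proved for small $(\mathbf u,\dot{\mathbf u})$ over a compact connected region of elliptic orbits.

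1. The leading part of a smooth conserved quantity is a linear combination of $1,\Phi_1,\Phi_2,\Phi_3,\Psi_4,\Psi_5$ (Theorem 1).
2. If $e<\cos I$ throughout the region, there is an exactly conserved $C^\infty$ quantity with leading part $\Psi_5$ (Theorem 3).
3. Among functions with leading part $\Psi_5$ that are holomorphic and bounded by one on the domain of Eq. (7), the least possible maximum of $|\dot F|$ at thrust level $\varepsilon$ lies between $\exp(-C/\varepsilon)$ and $\exp(-c/\varepsilon)$ (Theorems 2 and 4).

The upper bound is an application of Neishtadt's method. The main result is the lower bound. It says more than that a series diverges: the function may be redesigned for each $\varepsilon$, need not respect any symmetry, and need only be defined near one ellipse. No earlier bound of this kind for the optimal transfer problem is known to the author. Quantities whose leading part vanishes are not classified here.

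Section 2 collects the tools from analysis, and Section 3 writes the problem in orbital elements. Section 4 develops the fifth quantity. Section 5 proves the lower bound. The computations for the averaged problem are in the appendix.

## 2 Background

### 2.1 Propagation of Smallness

The two-constants theorem [10] will be used in the following form. Let $U$ be a connected open set in complex coordinates, let $X\subset U$ contain a real or complex ball of full dimension, and let $Y\subset U$ be compact. There is a $\gamma>0$ such that every holomorphic $f$ with $|f|\le1$ on $U$ satisfies

$$\sup_Y|f|\le\big(\sup_X|f|\big)^\gamma. \tag{3}$$

The case of several variables follows by treating one variable at a time along a chain of polydiscs.

### 2.2 Maps Close to a Translation

The next construction is that of Fatou coordinates and the Écalle–Voronin transition map [11], with an additional vector variable. Let $\mathcal V\subset\mathbb C^2$ be bounded, open and convex. Suppose that $\Pi$ is holomorphic for $\mathbf y$ near $\overline{\mathcal V}$ and large $|\theta|$, and that

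$$\Pi(\mathbf y,\theta)=(\mathbf y,\theta+1)+O(\theta^{-2}).$$

In any sector $|\arg(\pm\theta)|\le\vartheta<\pi$, one has $\sum_{k\ge0}|\theta\pm k|^{-2}=O(1/|\theta|)$. The maps $\Pi^{\pm k}-(0,\pm k)$ therefore converge there, and their limits differ from the identity by $O(1/\theta)$. By Cauchy's estimates the limits have holomorphic inverses $\Gamma_\pm(\mathbf b,\zeta)$, defined for $\mathbf b$ near $\overline{\mathcal V}$, large $|\zeta|$, and $|\arg(\pm\zeta)|\le7\pi/8$. They satisfy

$$\Gamma_\pm=\mathrm{id}+O(1/\zeta),\qquad \Pi\,\Gamma_\pm(\mathbf b,\zeta)=\Gamma_\pm(\mathbf b,\zeta+1). \tag{4}$$

Thus $\mathbf b$ is the limit of $\mathbf y$ under forward or backward iteration.

The two sectors overlap around each half of the imaginary axis. There $\Gamma_-=\Gamma_+\circ\mathcal H$, where $\mathcal H-\mathrm{id}$ has period one in $\zeta$ and tends to zero at infinity. Its Fourier series shows that it is $O(\mathrm e^{-2\pi|\operatorname{Im}\zeta|})$. In the upper overlap,

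$$\mathcal H(\mathbf b,\zeta)=(\mathbf b,\zeta)+\big(\boldsymbol\sigma(\mathbf b),\sigma_*(\mathbf b)\big)\mathrm e^{2\pi i\zeta}+O(\mathrm e^{-4\pi\operatorname{Im}\zeta}). \tag{5}$$

The coefficients are holomorphic, and the expansion may be differentiated in $\zeta$.

## 3 Optimal Control Equations in Orbital Elements

Let $\rho=a^{-1/2}$, let $w$ denote the four equinoctial elements of shape and orientation, and put $z=(\rho,w)$. With the mean longitude $\ell$ modulo $2\pi$, these are analytic coordinates for $0\le e<1$ and $I<\pi$. Without thrust, $\dot z=0$ and $\dot\ell=n=\rho^3$.

Define momenta $p=(p_\rho,p_w)$ and $P$ by

$$\mathbf u\cdot d\mathbf v-\dot{\mathbf u}\cdot d\mathbf r=p\cdot dz+P\,d\ell .$$

At each state this is an invertible linear change of $(\mathbf u,\dot{\mathbf u})$. Equation (1) takes the canonical form $\dot F=\{F,H\}$, with

$$H=-\Phi_4=nP+Q,\qquad Q=\tfrac12|\mathbf u|^2,\qquad P=-\Psi_5. \tag{6}$$

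Let $Q^0=Q|_{P=0}$, and let $\bar Q$ be its mean over $\ell$. The appendix proves three facts.

- **(A1)** $\bar Q=\frac12p_\rho^2+\rho^{-2}K(w,p_w)$, where $K$ is a positive definite quadratic form in $p_w$.
- **(A2)** On a connected open set, every Killing field of the metric defined by $K$ is an infinitesimal rotation of space.
- **(A3)** For constant $P$, every solution of the averaged Hamiltonian $nP+\bar Q$ with $(p,P)\ne0$ leaves any compact subset of $\{e<\cos I\}$ in forward time.

Throughout, $\mathcal B$ is a compact set of elements $z$ that is the closure of a nonempty connected open set. The set $\mathcal U$ consists of the complex $(z,\ell)$ for which $\operatorname{dist}(z,\mathcal B)$ and $|\operatorname{Im}\ell|$ are below a fixed width. This width is small enough that the coordinate change, $Q$ and $1/n$ are holomorphic near $\overline{\mathcal U}$. The real and complex low-thrust domains are

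$$\begin{aligned}\mathcal R_\varepsilon&=\{z\in\mathcal B,\ \ell,p,P\text{ real},\ |p|\le\varepsilon,\ |P|\le\varepsilon^2\},\\ \mathcal D_\varepsilon&=\{(z,\ell)\in\mathcal U,\ |p|<2\varepsilon,\ |P|<2\varepsilon^2\}.\end{aligned} \tag{7}$$

This scaling is the one that occurs in long transfers. If $(p,P)=O(\varepsilon)$ over $\mathcal B$ for a time $1/\varepsilon$, then $\dot p_\rho=-3H/\rho+O(\varepsilon^2)$ forces $H$, and hence $P$, to be $O(\varepsilon^2)$.

## 4 A Fifth Conserved Quantity for Low-Thrust Trajectories

### 4.1 Determining Equations

Let $F$ be smooth near zero thrust over the interior of $\mathcal B$, and suppose that $\dot F$ vanishes through degree three in $(p,P)$. Let $F_k$ be the homogeneous Taylor term of $F$ of degree $k$. With $\mathcal L=n\partial_\ell-3\rho^2P\partial_{p_\rho}$, the hypothesis reads

$$\mathcal LF_0=0,\qquad \mathcal LF_k+\{F_{k-1},Q\}=0\quad(k=1,2,3). \tag{8}$$

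These equations take the place of the Killing equations of Ref. [9]. We solve them first in a product neighborhood of $(\rho,w)$.

### 4.2 Solving the Determining Equations

The first equation gives $F_0=F_0(z)$. Setting $P=0$ in the equation for $k=1$ and averaging over $\ell$ gives $\{F_0,\bar Q\}=0$. By (A1), $F_0$ is constant.

Write $F_1=\xi\cdot p+fP$. The equation for $k=1$ becomes $\xi_\ell=0$ and $nf_\ell=3\rho^2\xi^\rho$. Periodicity forces $\xi^\rho=0$ and $f_\ell=0$. The mean of the equation for $k=2$ at $P=0$ is then

$$p_\rho\,(\partial_\rho\xi)\cdot p+\rho^{-2}\{\xi\cdot p,K\}=0 .$$

Hence $\xi$ is independent of $\rho$ and is a Killing field of $K$. By (A2), subtracting a combination of $\Phi_1,\Phi_2,\Phi_3$ makes $\xi=0$.

Now $F_1=m(z)nP$ for some function $m$. The function $G=F-F_0-mH$ begins at degree two and satisfies

$$\mathcal LG_2+nP\{m,Q\}=0,\qquad \mathcal LG_3+\{G_2,Q\}+Q\{m,Q\}=0. \tag{9}$$

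Write $G_2=S+PS_1+P^2S_2$. The coefficients of $P^0$ and $P^1$ in the first equation, together with the mean of the latter, give

$$S_\ell=0,\qquad 3S_{p_\rho}=\rho\{m,\bar Q\},\qquad \partial_\ell S_1=\{m,\bar Q-Q^0\}. \tag{10}$$

At $P=0$ one has $\{G_2,Q\}=\{S,Q^0\}-S_1Q^0_\ell$. Average the second equation of (9) there, integrate $S_1Q^0_\ell$ by parts, and use Eq. (10). The result is

$$\{S,\bar Q\}+\bar Q\{m,\bar Q\}=0. \tag{11}$$

By (A1) and Eq. (10),

$$S=\tfrac16\rho m_\rho\,p_\rho^2+\frac{\{m,K\}}{3\rho}\,p_\rho+(\text{terms free of }p_\rho).$$

The coefficients of $p_\rho^3$ and $p_\rho^2$ in Eq. (11) therefore give

$$\rho m_{\rho\rho}+4m_\rho=0,\qquad \{3\rho m_\rho+m,K\}=0 .$$

The first condition gives $m=m_0(w)+m_1(w)\rho^{-3}$. The second becomes $\{m_0-8m_1\rho^{-3},K\}=0$, so $m_0$ and $m_1$ are constant. Thus $F_1=-m_0\Psi_4-m_1\Psi_5$.

The six functions obtained are linearly independent over every open set. Their coefficients are therefore the same throughout the connected interior of $\mathcal B$. This proves the following.

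**Theorem 1.** *If $F$ is smooth near zero thrust over the interior of $\mathcal B$ and $\dot F=O(|(\mathbf u,\dot{\mathbf u})|^4)$, then its leading part is a linear combination of $1,\Phi_1,\Phi_2,\Phi_3,\Psi_4,\Psi_5$.*

### 4.3 Conservation to Exponential Accuracy

We next continue $\Psi_5$ to all orders, following Refs. [7, 8]. Use $H$ as a coordinate in place of $P$. Give $p$ weight one and $H$ weight two, and let $O_k$ denote terms of weight at least $k$. Solving Eq. (6) for $P$ gives

$$P=-\mathcal K_0(z,p,\ell,H),\qquad \mathcal K_0=(Q^0-H)/n+O_3 .$$

With $\ell$ as the independent variable, $(z,p)$ follows the Hamiltonian $\mathcal K_0$, and $H$ is a parameter.

Given $\mathcal K_j$, split it into its mean $\mathcal N_j$ over $\ell$ and the remainder $\mathcal E_j$. Let $W_j$ be the zero-mean primitive of $\mathcal E_j$ in $\ell$, and let $\phi_j^\tau$ be its Hamiltonian flow in $(z,p)$. The substitution $\phi_j^1$ produces the Hamiltonian

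$$\mathcal K_{j+1}=\mathcal N_j+\int_0^1\{\mathcal N_j+\tau\mathcal E_j,W_j\}\circ\phi_j^\tau\,d\tau. \tag{12}$$

The bracket lowers total weight by one, so $\mathcal E_j=O_{j+2}$.

Let $F^{(j)}$ be $\mathcal N_j$ expressed in the original variables. Its derivative along trajectories with respect to $\ell$ is $\{\mathcal N_j,\mathcal E_j\}=O_{j+3}$. Also $F^{(j+1)}-F^{(j)}=O_{j+3}$. These functions therefore converge formally to a conserved series

$$\widehat\Phi_5=a^{3/2}(\Phi_4+\bar Q)+O_3. \tag{13}$$

Terms of weight three or more have degree at least two in $(p,P)$. Hence the series and each $F^{(j)}$ have leading part $\Psi_5$.

For the estimates, put $p=\varepsilon\tilde p$ and $H=\varepsilon^2\tilde H$, and divide the Hamiltonians by $\varepsilon$. Work on a fixed complex domain that contains the image of $\mathcal D_\varepsilon$ with a margin. There $\mathcal K_0=O(\varepsilon)$. If the domain in $(z,\tilde p)$ is reduced by $d$ and $\|\mathcal E_j\|/d^2$ is small, Cauchy's estimates in Eq. (12) give

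$$\|\mathcal K_{j+1}-\mathcal N_j\|\le C\left(\frac{\|\nabla\mathcal N_j\|}{d}+\frac{\|\mathcal E_j\|}{d^2}\right)\|\mathcal E_j\| .$$

Two steps with fixed $d$ give $\mathcal E_2=O(\varepsilon^3)$ and $\nabla\mathcal N_2=O(\varepsilon)$. Afterwards take $d=C_1\varepsilon$ with $C_1$ large. By induction, each step at least halves $\|\mathcal E_j\|$, and changes both $\nabla\mathcal N_j$ and the coordinates by $O(2^{-j}\varepsilon^2)$.

Half of the margin permits a number of steps proportional to $1/\varepsilon$. The total substitution is within $O(\varepsilon)$ of the identity, so it is invertible over $\mathcal D_\varepsilon$. Since $\dot\ell$ is bounded, the last $F^{(j)}$ has the following property.

**Theorem 2.** *There is a $c>0$ such that, for every small $\varepsilon$, some holomorphic function $F$ on $\mathcal D_\varepsilon$, real at real points, has leading part $\Psi_5$ and satisfies $|F|\le1$ and $|\dot F|\le\exp(-c/\varepsilon)$.*

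### 4.4 Exact Conservation

Suppose now that $e<\cos I$ on $\mathcal B$, and fix a slightly larger open region $\mathcal B'$. By Borel's lemma, there is a smooth function $\widetilde F$ over $\mathcal B'$ whose Taylor series at zero thrust is Eq. (13). Its derivative along trajectories, $q=d\widetilde F/d\ell$, is *flat*: all its derivatives vanish at zero thrust. We remove $q$ by carrying it out of $\mathcal B$ along the flow, as in the solvability argument of Duistermaat and Hörmander [12], one thrust level at a time.

Put $\|(p,H)\|=(|p|^4+H^2)^{1/4}$, and consider the compact set where $z\in\mathcal B$ and $\frac12\le\|(p,H)\|\le2$. The solutions of the Hamiltonian $(\bar Q-H)/n$ are reparametrized solutions of $nP+\bar Q$. By (A3), each one that starts in this set reaches a point outside $\mathcal B$ before leaving $\mathcal B'$. Along that finite arc, $\|(p,H)\|$ is bounded above and away from zero.

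These properties persist under small changes of the initial point. The compact set is thus covered by finitely many open sets $Y_j$, each with one exit time $T_j$ and uniform margins. Choose smooth functions $\psi_j$, compactly supported in $Y_j$, such that

$$\sum_j\sum_{k\in\mathbb Z}\psi_j(z,2^kp,4^kH)=1\qquad\text{for } z\in\mathcal B,\ (p,H)\ne0 .$$

Let $q_{jk}=\psi_j(z,2^kp,4^kH)\,q$, and let $\varphi^\tau$ be the true flow that advances $\ell$ by $\tau$.

Rescale with $\varepsilon=2^{-k}$. The first substitution in Eq. (12) and Gronwall's inequality show that true and averaged solutions differ by $O(\varepsilon)$ for $0\le\tau\le T_j/\varepsilon$. For all $k\ge k_0$, with $k_0$ large, we may therefore define

$$G_{jk}=\int_0^{2^kT_j}q_{jk}\circ\varphi^{-\tau}\,d\tau ,$$

where each integrand is extended by zero outside the transported support. Then

$$\frac{dG_{jk}}{d\ell}=q_{jk}-q_{jk}\circ\varphi^{-2^kT_j},$$

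and the last term vanishes over $\mathcal B$.

On the support of $G_{jk}$, the norm $\|(p,H)\|$ is comparable to $2^{-k}$. The rescaled equations and all their derivatives are $O(\varepsilon)$, so the derivatives of the rescaled flow remain bounded for times $O(1/\varepsilon)$. Since $q$ is flat, each derivative of $G_{jk}$ in the original variables is $O(2^{-kN})$ for every $N$. The sum of the $G_{jk}$ is consequently smooth and flat, and we set

$$\Phi_5=\widetilde F-\sum_j\sum_{k\ge k_0}G_{jk}.$$

**Theorem 3.** *If $e<\cos I$ on $\mathcal B$, there are an $\varepsilon_0>0$ and a $C^\infty$ function $\Phi_5$, with Taylor series (13) and leading part $\Psi_5$, such that $\dot\Phi_5=0$ on $\mathcal R_{\varepsilon_0}$.*

The five quantities are functionally independent on an open set accumulating at zero thrust. Indeed, where $e>0$, the functions $\Phi_1,\Phi_2,\Phi_3$ have rank three in $p_w$. Where $P\ne0$, the functions $nP$ and $P$ have rank two in $(\rho,P)$. This independence of the leading parts passes to the full quantities when $(p,P)$ is multiplied by a small factor.

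Every ellipse has a neighborhood with $e<\cos I$ when its own plane is the reference plane. For the inclinations up to $28^\circ$ used in Ref. [9], the condition allows all $e\le0.88$.

## 5 Lower Bound on the Drift

### 5.1 Tangential-Thrust Trajectories

Tangential thrust programs for power-limited flight were studied by Markopoulos and Calise [13], and no novelty is claimed for the following family. Suppose that

$$\dot{\mathbf v}=\mathbf g+\lambda\mathbf v,\qquad \dot\lambda=-\tfrac12\lambda^2,\qquad \mathbf u=\lambda\mathbf v. \tag{14}$$

Then $\dot{\mathbf u}=\lambda\mathbf g+\frac12\lambda^2\mathbf v$ and $\ddot{\mathbf u}=\lambda D\mathbf g\,\mathbf v$, so Eq. (1) holds exactly. The orbital energy is $-\rho^2/2$, so the momentum covector is $-\lambda\rho\,d\rho-\frac12\lambda^2\mathbf v\cdot d\mathbf r$. Hence

$$H=0,\qquad p_\rho=-\lambda\rho+O(\lambda^2),\qquad (p_w,P)=O(\lambda^2). \tag{15}$$

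Fix the plane of an orbit in the interior of $\mathcal B$, and consider real and complex solutions of Eq. (14) in that plane. The scalar angular momentum satisfies $\dot h=\lambda h$. Define

$$\mathbf R=\mathbf r/h^2,\qquad s=-\frac{2}{5\lambda h^3}.$$

Then $\dot s=h^{-3}$, and $sh^{5/2}$ is constant. With primes denoting $d/ds$, substitution gives

$$h\mathbf v=\mathbf R'-\frac{4}{5s}\mathbf R,\qquad \mathbf R''=-\frac{\mathbf R}{R^3}-\frac{4}{25s^2}\mathbf R,\qquad \mathbf R\times\mathbf R'=1. \tag{16}$$

Let $\phi$ be the polar angle, with unit vectors $\hat{\mathbf r}$ and $\hat{\boldsymbol\phi}$. The eccentricity vector of the scaled motion is $\mathbf y=(1/R-1)\hat{\mathbf r}-R'\hat{\boldsymbol\phi}$. It satisfies

$$\frac{d\mathbf y}{d\phi}=\frac{4R^3}{25s^2}\hat{\boldsymbol\phi},\qquad \frac{ds}{d\phi}=R^2,\qquad R=\frac1{1+\mathbf y\cdot\hat{\mathbf r}} .$$

Take a real disc $|\mathbf y|\le e_*<1$ whose radius exceeds all eccentricities in $\mathcal B$, and let $\mathcal V$ be a thin complex neighborhood of it. For large complex $s$, integrate over the real interval $0\le\phi\le2\pi$. This changes $\mathbf y$ by $O(s^{-2})$ and $s$ by $T(\mathbf y)+O(s^{-2})$, where

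$$T(\mathbf y)=2\pi(1-\mathbf y\cdot\mathbf y)^{-3/2}.$$

The derivative of $\mathbf y\cdot\mathbf y+4R^2/(25s^2)$ is $O(s^{-3})$, so $T$ changes by only $O(s^{-3})$. In the variables $\mathbf y$ and $\theta=s/T(\mathbf y)$, the one-revolution map $\Pi$ therefore has the form of Section 2.2. Let $\Gamma_\pm$ and $\boldsymbol\sigma$ be the objects constructed there.

### 5.2 The Transition Coefficient

We now show that $\boldsymbol\sigma(0)\ne0$. The curve $\Gamma_\pm(0,\cdot)$ consists of the initial values in its sector for which $\mathbf y\to0$ as $\phi\to\pm\infty$. On it, $s=2\pi\zeta+O(1/\zeta)$. It is therefore a graph

$$(R,R')=(R_\pm(s),V_\pm(s))=(1,0)+O(1/s).$$

The condition $\mathbf y\to0$ does not depend on the origin of $\phi$, so this graph is invariant under the radial motion. Hence $V_\pm=R_\pm'$, and both $R_+$ and $R_-$ solve

$$R''=R^{-3}-R^{-2}-\frac{4R}{25s^2}. \tag{17}$$

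Suppose that $\boldsymbol\sigma(0)=0$, and put $Z=R_+-R_-$. Equation (5) gives $|Z|+|Z'|=O(\tau\mathrm e^{-2\tau})$ at $s=i\tau$ as $\tau\to+\infty$. On the other hand, Eq. (17) gives

$$Z''=-(1+O(1/s))Z .$$

By Gronwall's inequality, a nonzero solution has $|Z|+|Z'|\ge c\tau^{-C}\mathrm e^{-\tau}$. Thus $Z=0$ in the upper overlap, and by complex conjugation also in the lower one.

The functions $R_\pm$ would then form a single holomorphic solution near $s=\infty$, with $R(\infty)=1$. Equation (17) determines its Taylor series recursively, and only even powers occur. With $x=-s^{-2}$ and $R=\sum R_kx^k$, the equation becomes

$$R=1+xR^3\sum_{k\ge0}\Big(2k(2k+1)+\tfrac4{25}\Big)R_kx^k .$$

All coefficients are positive, $R_1=4/25$, and $R_{k+1}\ge2k(2k+1)R_k$. Hence $R_k\ge\frac4{25}(2k-1)!$ for $k\ge1$. The series diverges, which is a contradiction.

It follows that $\mathbf b\cdot\boldsymbol\sigma(\mathbf b)$ is not identically zero on $\mathcal V$, so it cannot vanish on a real open set. We may therefore choose an orbit in the fixed plane and in the interior of $\mathcal B$, with eccentricity vector $\mathbf b_0$ and angular momentum $h_0$, such that

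$$\mathbf b_0\cdot\boldsymbol\sigma_0\ne0,\qquad \boldsymbol\sigma_0=\boldsymbol\sigma(\mathbf b_0). \tag{18}$$

### 5.3 Drift of an Analytic Quantity

Fix $A\ge0$. Let $F$ be holomorphic on $\mathcal D_\varepsilon$ with $|F|\le\mathrm e^{A/\varepsilon}$. Suppose that its leading part is $\Psi_5$ plus a combination of $1,\Phi_1,\Phi_2,\Phi_3,\Psi_4$. We will show that a very small drift makes $F$ nearly constant in the direction $\boldsymbol\sigma_0$, which its leading part forbids.

**Normalization.** By Cauchy's estimates, the coefficients of the combination are $O(\varepsilon^{-2}\mathrm e^{A/\varepsilon})$. Subtract the same combination of $1,\Phi_1,\dots,\Phi_4$, and multiply by $-\alpha$, where $\alpha=\mathrm e^{-(A+1)/\varepsilon}$. For small $\varepsilon$, the new $F$ satisfies $|F|\le1$ and has leading part $\alpha P$.

Let $\mathcal D'_\varepsilon$ be obtained by halving all the widths in $\mathcal D_\varepsilon$. In the variables $(z,\ell,p/\varepsilon,P/\varepsilon^2)$, the domains are fixed and the vector field is bounded. Equation (3), applied on an intermediate domain, gives

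$$\sup_{\mathcal D'_\varepsilon}|\dot F|\le C\big(\sup_{\mathcal R_\varepsilon}|\dot F|\big)^{\gamma_0}.$$

It is therefore enough to rule out, for one large constant $B$, the inequality

$$|\dot F|\le\eta:=\mathrm e^{-\Lambda}\quad\text{on }\mathcal D'_\varepsilon,\qquad \Lambda=B/\varepsilon. \tag{19}$$

Assume Eq. (19). The constants below do not depend on $F$, $\varepsilon$ or $B$, and $\varepsilon$ is taken small after $B$ is fixed.

**Behavior at zero thrust.** Write $F=\alpha H/n+G_2+\cdots$. The first equation of (9) holds with $m=\alpha/n$, up to an error whose coefficients are $O(\eta\varepsilon^{-4})$. Let $\beta(z,\ell)$ be the coefficient of $p_\rho^2$ in $G_2$, with mean $\bar\beta$. The coefficient of $p_\rho^2$ in that equation and the mean of the coefficient of $Pp_\rho$ give

$$\beta_\ell=O(\eta\varepsilon^{-4}),\qquad 6\rho^2\bar\beta+3\alpha/\rho=O(\eta\varepsilon^{-4}).$$

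By Eq. (15), the restriction of $F$ to the tangential family therefore satisfies

$$\lim_{\lambda\to0}F/\lambda^2=\rho^2\beta=-\tfrac12\alpha\sqrt a+O(\eta\varepsilon^{-4}). \tag{20}$$

**Restriction to one revolution.** On the section $\phi=0$, replace $h$ by the conserved variable

$$\nu=s\,(h/h_0)^{5/2}/T(\mathbf b_0).$$

Choose $\delta$ small and $L$ large, and put $\nu_0=L/\varepsilon$. If $|\mathbf y-\mathbf b_0|<2\delta$, $|\theta/\nu-1|<2\delta$ and $|\nu|\ge\nu_0$, then $h$ is near $h_0$ and $\lambda=O(1/\nu)$. By Eq. (15), the following revolution stays in $\mathcal D'_\varepsilon$. Since $dt/d\phi$ is bounded, $F$ changes by $O(\eta)$ along it.

Define $f_\pm(\mathbf b,\zeta,\nu)=F(\Gamma_\pm(\mathbf b,\zeta),\nu)$ for

$$|\mathbf b-\mathbf b_0|\le\delta,\qquad |\zeta/\nu-1|\le\delta,\qquad \nu\in\mathcal W_\pm=\{|\nu|\ge\nu_0,\ |\arg(\pm\nu)|\le3\pi/4\}.$$

These functions are holomorphic and bounded by one. By Eq. (4), their forward differences in $\zeta$, with unit step, satisfy $|\Delta f_\pm|\le C\eta$.

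**From differences to derivatives.** We use Newton's interpolation formula, as in the discrete averaging of Gelfreich and Vieiro [14]:

$$f'(\zeta)=\sum_{k=1}^N\frac{(-1)^{k-1}}{k}\Delta^kf(\zeta)+\frac{(-1)^NN!}{2\pi i}\oint\frac{f(\zeta+x)\,dx}{x^2(x-1)\cdots(x-N)} .$$

For $|\zeta/\nu-1|\le\delta/2$, take $N=\lfloor\delta|\nu|/6\rfloor$ and the contour $|x|=\delta|\nu|/2$. Each factor $|x-k|$ is at least $2N$, and $|\Delta^kf_\pm|\le C2^k\eta$. Thus

$$|\partial_\zeta f_\pm|\le C2^N\eta+2^{-N}\le\mathrm e^{-c|\nu|}\qquad(\nu_0\le|\nu|\le\Lambda). \tag{21}$$

The constant $c$ may be too small for comparison with Eq. (5). The estimate can be improved because $\mathcal W_\pm$ is wider than a half-plane, by the Phragmén–Lindelöf argument behind Watson's lemma. Fix $\mathbf b$ and the ratio $\zeta/\nu$. The function

$$\log|\partial_\zeta f_\pm|+c\Lambda^{1/3}\Big(\operatorname{Re}\big[(\pm\nu)^{2/3}\big]-\nu_0^{2/3}\Big)$$

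is subharmonic in $\nu$ on $\mathcal W_\pm\cap\{|\nu|\le\Lambda\}$. Its second term is nonpositive on the two rays and on the inner arc, and is at most $c\Lambda$ on the outer arc. By Eq. (21) and the maximum principle, the whole function is nonpositive.

Put $\tau=\kappa\Lambda$ with $\kappa$ small, and take $B\ge64L/\kappa$, so that $\tau\ge64\nu_0$. On the disc $\mathcal Z=\{|\nu-i\tau|\le\delta\tau/8\}$, the expression in large parentheses is at least $\tau^{2/3}/4$. We fix $\kappa$ so that $c\kappa^{-1/3}\ge16\pi$, and obtain

$$|\partial_\zeta f_\pm|\le\mathrm e^{-4\pi\tau}\qquad(\nu\in\mathcal Z,\ |\mathbf b-\mathbf b_0|\le\delta,\ |\zeta/\nu-1|\le\delta/2). \tag{22}$$

**Comparison of the two sectors.** In the overlaps,

$$f_-(\mathbf b,\zeta,\nu)=f_+(\mathcal H(\mathbf b,\zeta),\nu). \tag{23}$$

Differentiate this in $\zeta$ at $(\mathbf b_0,i\tau)$, with $\nu\in\mathcal Z$. The first and second derivatives of $f_+$ are bounded there. Equations (5) and (22) give

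$$2\pi i\,\mathrm e^{-2\pi\tau}\,\boldsymbol\sigma_0\cdot\partial_{\mathbf b}f_+(\mathbf b_0,i\tau,\nu)=O(\mathrm e^{-4\pi\tau}).$$

Define the bounded holomorphic functions

$$\chi_\pm(\nu)=\boldsymbol\sigma_0\cdot\partial_{\mathbf b}f_\pm(\mathbf b_0,\nu,\nu),\qquad \nu\in\mathcal W_\pm .$$

By Eq. (22) and Cauchy's estimate in $\mathbf b$, moving $\zeta$ from $i\tau$ to $\nu$ changes $\partial_{\mathbf b}f_+$ by $O(\tau\mathrm e^{-4\pi\tau})$. Hence $\chi_+=O(\mathrm e^{-2\pi\tau})$ on $\mathcal Z$. Equation (23) also gives

$$|\chi_+-\chi_-|\le C\mathrm e^{-2\pi|\operatorname{Im}\nu|}\quad\text{on }\mathcal W_+\cap\mathcal W_- , \tag{24}$$

so both functions are $O(\mathrm e^{-\pi\tau})$ on $\mathcal Z$.

Apply Eq. (3) in the variable $\nu/\tau$, on the part of $\mathcal W_\pm$ where $\frac12<|\nu|/\tau<2$. For a fixed $\gamma\in(0,1)$, this yields

$$|\chi_\pm|\le C\mathrm e^{-\gamma\tau}\qquad(|\nu|=\tau,\ \pm\operatorname{Re}\nu\ge0). \tag{25}$$

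**The contradiction.** Let $\zeta=\nu\to\infty$, with $F$ and $\varepsilon$ fixed. Then $\mathbf y\to\mathbf b$, and Eq. (16) gives $\sqrt a/h\to(1-\mathbf b\cdot\mathbf b)^{-1/2}$. Also,

$$\lambda^2h=\frac{2c_0}{\nu^2},\qquad c_0=\frac{2}{25\,T(\mathbf b_0)^2h_0^5}.$$

By Eq. (20), both functions $\nu^2f_\pm(\mathbf b,\nu,\nu)$ converge, uniformly in $\mathbf b$, to the same holomorphic limit. This limit is $-c_0\alpha(1-\mathbf b\cdot\mathbf b)^{-1/2}+O(\eta\varepsilon^{-4})$. Therefore $\nu^2\chi_\pm$ have the common limit

$$\chi_\infty=-c_0\alpha\,\frac{\mathbf b_0\cdot\boldsymbol\sigma_0}{(1-|\mathbf b_0|^2)^{3/2}}+O(\eta\varepsilon^{-4}). \tag{26}$$

Apply Cauchy's theorem to $\nu\chi_+$ on a right half-annulus and to $\nu\chi_-$ on the matching left half-annulus, both with inner radius $\tau$. Add the results and let the outer radius tend to infinity. The outer arcs contribute $2\pi i\chi_\infty$. Equation (25) bounds the inner arcs, and Eq. (24) bounds the combined contributions of the imaginary axis. Hence $|\chi_\infty|\le C\tau^2\mathrm e^{-\gamma\tau}$.

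Together with Eqs. (18) and (26), this gives

$$\mathrm e^{-(A+1)/\varepsilon}=\alpha\le C(B/\varepsilon)^2\mathrm e^{-\gamma\kappa B/\varepsilon}+C\varepsilon^{-4}\mathrm e^{-B/\varepsilon}.$$

If $\gamma\kappa B>A+1$, this fails for all small $\varepsilon$. Equation (19) is thus impossible, and the lower bound is proved.

**Theorem 4.** *For every $\mathcal B$, $\mathcal U$ and $A\ge0$, there are $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, and let $F$ be holomorphic on $\mathcal D_\varepsilon$ with $|F|\le\exp(A/\varepsilon)$. If the leading part of $F$ is $\Psi_5$ plus a linear combination of $1,\Phi_1,\Phi_2,\Phi_3,\Psi_4$, then*

$$\sup_{\mathcal R_\varepsilon}|\dot F|\ge\exp(-C/\varepsilon).$$

In particular, $\Phi_5$ is not analytic at any zero-thrust point over the interior of $\mathcal B$. Analyticity at one such point would be carried by the flow around the whole ellipse. Theorem 4, applied to a small neighborhood of that ellipse, would then contradict $\dot\Phi_5=0$.

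## 6 Conclusion

Near any elliptic orbit at zero thrust, the leading parts of conserved quantities of the minimum-energy problem span, modulo constants, exactly five dimensions in the smooth class and exactly four in the analytic class. For bounded holomorphic functions on the domains of Eq. (7), the best possible accuracy of the fifth quantity is exponential in $1/\varepsilon$.

The constants $c$ and $C$ in the two exponents were not computed or shown to agree. The lower bound concerns the largest rate of drift on real trajectories, and does not estimate the net change over a particular transfer. Quantities that begin at second or higher order in the control are outside the scope of these results.

## Appendix

### A.1 The Averaged Hamiltonian

The formula below is classical [4, 5], and a derivation is included for checking. Take $a=1$ and $e>0$, and use the orbital frame whose first axis points to periapsis and whose third axis is the orbit normal. With eccentric anomaly $E$ and $h=\sqrt{1-e^2}$,

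$$(x_1,x_2)=(\cos E-e,\ h\sin E),\qquad (v_1,v_2)=\frac{(-\sin E,\ h\cos E)}{r},\qquad d\ell=r\,dE,$$

where $r=1-e\cos E$. Let $\omega_j$ be the components of the angular velocity of this frame. Gauss's equations are

$$\dot\rho=-\mathbf v\cdot\mathbf u,\qquad \dot e=-x_2v_2u_1+(h+x_1v_2)u_2,$$

$$e\,\omega_3=(x_2v_1-h)u_1-x_1v_1u_2,\qquad (\omega_1,\omega_2)=(x_1,x_2)\,u_3/h .$$

The mean squared lengths of the coefficient vectors of $\mathbf u$ in $\dot\rho,\dot e,e\omega_3,\omega_1,\omega_2$ are, respectively,

$$1,\qquad \tfrac52(1-e^2),\qquad \tfrac12(5-4e^2),\qquad \frac{1+4e^2}{2(1-e^2)},\qquad \tfrac12 .$$

Each mixed product is zero, odd in $E$, or a constant multiple of $v_2$, so it has zero mean.

At $P=0$ one has $\mathbf u=\sum_jp_j\,\partial z_j/\partial\mathbf v$. Let $M_j$ be the momenta dual to $\omega_j$. Restoring the scale gives (A1), with

$$2K=\tfrac52(1-e^2)p_e^2+\frac{1+4e^2}{2(1-e^2)}M_1^2+\tfrac12M_2^2+\frac{5-4e^2}{2e^2}M_3^2. \tag{27}$$

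Positive definiteness at $e=0$ follows from Eq. (28) below.

### A.2 Killing Fields of the Averaged Metric

The metric dual to Eq. (27) is $d\varsigma^2+\sum A_j^2\omega_j^2$, where the $\omega_j$ are now regarded as one-forms and

$$d\varsigma^2=\frac{2\,de^2}{5(1-e^2)},\qquad A_1^2=\frac{2(1-e^2)}{1+4e^2},\qquad A_2^2=2,\qquad A_3^2=\frac{2e^2}{5-4e^2}.$$

With primes denoting $d/d\varsigma$, its scalar curvature is

$$-2\sum_j\frac{A_j''}{A_j}-2\sum_{j<k}\frac{A_j'A_k'}{A_jA_k}+\frac{2\sum_{j<k}A_j^2A_k^2-\sum_jA_j^4}{2A_1^2A_2^2A_3^2}.$$

This is a rational function of $e$. At $e^2=5/4$, the term $A_3''/A_3$ has a double pole, while every other term has at most a simple pole. The curvature is therefore not constant on any interval.

A Killing field must then preserve $e$ and its gradient. Locally it is thus a vector field on $SO(3)$ that does not depend on $e$. The three functions $A_j^2$ are linearly independent, so the field preserves each $\omega_j^2$, and hence each $\omega_j$. Such a field is an infinitesimal rotation of space. Killing fields that agree on an open subset of a connected set agree throughout, which proves (A2).

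### A.3 Escape of Averaged Trajectories

The quantity $K$ is conserved by the averaged flow. If $K=0$, then $\ddot\rho=-3P\rho^2$, so $\rho$ leaves every compact interval of $(0,\infty)$ unless $P=p_\rho=0$.

Suppose that $K>0$. Then $(w,p_w)$ follows the flow of $K$ in the time $\tau=\int\rho^{-2}dt$. We use the classical description of Kepler ellipses by two unit vectors [15],

$$\mathbf n_\pm=\sqrt{1-e^2}\,\hat{\mathbf h}\pm\mathbf e,$$

where $\hat{\mathbf h}$ is the orbit normal and $\mathbf e$ is the eccentricity vector. They satisfy

$$|d\mathbf n_+|^2+|d\mathbf n_-|^2=2\Big[\frac{de^2}{1-e^2}+(1-e^2)\omega_1^2+\omega_2^2+e^2\omega_3^2\Big].$$

Let $\mathbf J_\pm$ be the angular momenta on the two spheres, so that $\mathbf J_\pm\perp\mathbf n_\pm$ and $\mathbf M=\mathbf J_++\mathbf J_-$. Comparing the dual of this metric with Eq. (27) gives

$$K=\tfrac52\big(|\mathbf J_+|^2+|\mathbf J_-|^2\big)-|\mathbf M|^2\ \ge\ \tfrac12\big(|\mathbf J_+|^2+|\mathbf J_-|^2\big). \tag{28}$$

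By continuity this also holds at $e=0$. The three squares Poisson commute. Writing $\mathbf J^\times$ for the cross-product matrix, the flow is therefore

$$\mathbf n_\pm(\tau)=\exp(-2\tau\mathbf M^\times)\exp\big(5\tau\mathbf J_\pm(0)^\times\big)\,\mathbf n_\pm(0).$$

Choose the sign for which $|\mathbf J_\pm|$ is larger. The inner rotation produces a pure harmonic of frequency $5|\mathbf J_\pm|>0$. The outer rotation has only the frequencies $0$ and $2|\mathbf M|\le4|\mathbf J_\pm|$. The chosen vector $\mathbf n_\pm$ consequently has zero time average.

On a compact subset of $\{e<\cos I\}$, however, its component along the polar axis is at least $\sqrt{1-e^2}\cos I-e\sin I$, which has a positive minimum. A solution remaining in that set would have $\tau\to\infty$, which is a contradiction. This proves (A3).
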